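\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title[Riesz energy of relaxed random lattices]{Riesz energy of relaxed random
lattices in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Riesz energy, Epstein zeta function, Random lattices, Flat torus,
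Mean value formulas}

\begin{abstract}
We estimate the expected Riesz energy of a random lattice that has been
stretched along its short vectors. As a consequence, for all sufficiently large
$d$ and all $0<s<d$, we obtain a new upper bound for the second order constant
of the minimal Riesz $s$-energy on flat tori of dimension $d$. When $s$ is a
fixed fraction of $d$, it improves the determinantal bound of Marzo and
Ortega-Cerd\`a by a factor exponential in $d$. If that fraction is not $1/2$, it
improves on a typical random lattice by a factor of order $d^{2\min(s,d-s)/d}$.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to find configurations of low Riesz $s$-energy,
$0<s<d$, on flat tori $\R^d/\Lambda$ of large dimension. The minimal energy of
$N$ points has an explicit leading term, followed by a term of order
$N^{1+s/d}$. Its coefficient $C_{s,d}$ is negative, and we look for upper bounds
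on it.

Marzo and Ortega-Cerd\`a \cite{MOC18} computed the expected energy of a family
of translation invariant determinantal processes and identified the best one.
This gives an explicit bound $C_{s,d}\le A_{s,d}<0$. Their processes remove only
one unit of mass from the surroundings of each point. Here we use a different
random configuration, a random lattice deformed by a linear map built from its
own short vectors. We show that it is at least as good as an empty ball of
volume $cd^2$ around each point. Precisely, there is an absolute constant $c>0$
such that for all large $d$
\[
C_{s,d}\le-\int_{B}\frac{dx}{|x|^s},\qquad \frac d2\le s<d,
\]
where $B$ is the ball of volume $cd^2$ centered at the origin. A dual bound
holds for $0<s\le d/2$, see Theorem~\ref{th:bound}.

For large $d$ this is smaller than $A_{s,d}$ for every $0<s<d$, and as far as we
know it is the best bound available. It is a long range analogue of Klartag's
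theorem on lattice packings \cite{Kla25}.

\subsection{Riesz energy}

We use the definitions of \cite{HSSS17}. Let $\Lambda\subset\R^d$ be a lattice
with co-volume $|\Lambda|$ and dual $\Lambda^*$, and write
$\Lambda'=\Lambda\setminus\{0\}$. The series
\[
\zeta_\Lambda(s)=\sum_{y\in\Lambda'}|y|^{-s},\qquad
\zeta_\Lambda(s;x)=\sum_{y\in\Lambda}|x+y|^{-s}\quad(x\notin\Lambda)
\]
converge for $s>d$ and continue analytically to $s\ne d$. By Poisson summation,
for $0<s<d$ and any $\tau>0$,
\begin{equation}\label{split}
\begin{split}
\frac{\Gamma(\frac s2)}{\pi^{s/2}}\zeta_\Lambda(s)
={}&\sum_{x\in\Lambda'}\int_\tau^\infty e^{-\pi t|x|^2}t^{\frac s2-1}dt
-\frac{2\tau^{\frac{s-d}2}}{|\Lambda|(d-s)}\\
&-\frac{2\tau^{\frac s2}}{s}
+\frac1{|\Lambda|}\sum_{y\in(\Lambda^*)'}\int_0^\tau e^{-\pi|y|^2/t}\,
t^{\frac{s-d}2-1}dt .
\end{split}
\end{equation}
In particular $\zeta_\Lambda(0)=-1$, and when $|\Lambda|=1$
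\begin{equation}\label{functional}
\zeta_\Lambda(s)=c_{s,d}\,\zeta_{\Lambda^*}(d-s),\qquad
c_{s,d}=\frac{\pi^{s-\frac d2}\Gamma(\frac{d-s}2)}{\Gamma(\frac s2)}.
\end{equation}

The periodic Riesz $s$-energy of $\omega=(x_1,\dots,x_N)\in(\R^d/\Lambda)^N$ is
\[
E_{s,\Lambda}(\omega)=\sum_{i\ne j}\bigl(\zeta_\Lambda(s;x_i-x_j)
+I_{s,\Lambda}\bigr),\qquad
I_{s,\Lambda}=\frac{2\pi^{d/2}|\Lambda|^{-1}}{\Gamma(\frac s2)(d-s)},
\]
and $\mathcal E_{s,\Lambda}(N)$ denotes its infimum. If $\omega$ consists of the
$N=m^d$ points of $m^{-1}\Lambda/\Lambda$, then by \cite[Lemma~7]{HSSS17}
\begin{equation}\label{grid}
E_{s,\Lambda}(\omega)=I_{s,\Lambda}N(N-1)+\zeta_\Lambda(s)(N^{1+s/d}-N).
\end{equation}
So the energy of a lattice is measured by $\zeta_\Lambda(s)$.

Let $\kappa=\pi^{d/2}/\Gamma(1+\frac d2)$ be the volume of the closed unit ball
$\B$. We put $V(x)=\kappa|x|^d$ and $\hat x=x/|x|$, and we let
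$B_v=\{V\le v\}$ be the centered ball of volume $v$. Our bounds are stated in
terms of the \emph{energy of a hole of volume $v$},
\begin{equation}\label{hole}
H_{s,d}(v)=
\begin{cases}
\displaystyle-\int_{B_v}\frac{dx}{|x|^s}=-\frac d{d-s}\,\kappa^{s/d}v^{1-s/d},
& d/2\le s<d,\\[3mm]
c_{s,d}\,H_{d-s,d}(v), & 0<s<d/2.
\end{cases}
\end{equation}
It is negative, and $H_{s,d}(v)=v^{\min(s,d-s)/d}H_{s,d}(1)$.

\subsection{Random lattices}

From now on $L$ is a random lattice of co-volume one, distributed according to
the $\mathrm{SL}_d(\R)$-invariant probability measure. Its dual $L^*$ has the
same law. A tuple $y=(y_1,\dots,y_j)$, which we also regard as a $d\times j$
matrix, is \emph{primitive} if it can be extended to a basis of $L$. The mean
value theorem \cite{Sie45,Rog55,MR58} states that, for $1\le j<d$ and Borel
$\Phi\ge0$,
\begin{equation}\label{siegel}
\E\sum_{y\text{ primitive}}\Phi(y)=\frac1{Z_j(d)}\int_{(\R^d)^j}\Phi,\qquad
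Z_j(t)=\zeta(t)\zeta(t-1)\cdots\zeta(t-j+1).
\end{equation}
By Rogers' formula \cite{Rog55}, if $d\ge3$ and $h\in L^1\cap L^2$ is real, the
variance of $\sum_{x\in L'}h(x)$ is the sum of $\int h(ax)h(bx)dx$ over coprime
integers $a>0$, $b\ne0$. Hence
\begin{equation}\label{variance}
\E\Bigl(\sum_{x\in L'}h(x)-\int h\Bigr)^2\le2\zeta(d/2)^2\int h^2 .
\end{equation}

We also use the classical identity $\sum[\Gamma_0:\Z^j]^{-t}=Z_j(t)$, $t>j$,
where $\Gamma_0$ runs over the lattices of $\R^j$ containing $\Z^j$. Given $v>0$
and $j<d$, take $w=(w_1,\dots,w_j)$ with independent entries uniform in $B_v$.
Independently, take $\Gamma_0\supset\Z^j$ with probability
$[\Gamma_0:\Z^j]^{-d}/Z_j(d)$, and set $\Gamma=w\Gamma_0$. We write
$\mathbf P_j$ and $\mathbf E_j$ for the law of $(w,\Gamma)$ and its expectation.
The next statement is a convenient form of Rogers' mean value formula.

\begin{proposition}\label{pr:mean}
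For $1\le j<d$ and Borel $\Phi\ge0$,
\begin{equation}\label{palm}
\E\sum_{\substack{w\in(L\cap B_v)^j\\ \operatorname{rank}w=j}}
\Phi(w,L\cap\spn w)=v^j\,\mathbf E_j\Phi(w,\Gamma).
\end{equation}
For $0\le m\le d-2$,
\begin{equation}\label{outside}
\E\sum_{u\in(L')^m}\ \sum_{x\in L\setminus\spn u}\Phi(u,x)
=\E\sum_{u\in(L')^m}\int_{\R^d}\Phi(u,x)\,dx,
\end{equation}
provided that $\Phi\ge0$ or that the right side is finite for $|\Phi|$.
\end{proposition}

\begin{proof}
Let $M$ be a basis matrix of $\Gamma_0$. Then $L\cap\spn w=w\Gamma_0$ if and
only if $y=wM$ is primitive, and $dy=[\Gamma_0:\Z^j]^{-d}dw$. Applying
\eqref{siegel} and summing over $\Gamma_0$ gives \eqref{palm}.

A tuple $u$ of rank $j$ can be written as $u=yM$, with $y$ a primitive $j$-tuple
and $M$ an integer $j\times m$ matrix of rank $j$. This expression is unique if
$M$ is taken from a fixed set of representatives modulo $\mathrm{GL}_j(\Z)$.
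Each $x\in L\setminus\spn y$ is uniquely of the form $yn+qy_{j+1}$, with
$q\ge1$, $n\in\{0,\dots,q-1\}^j$ and $(y,y_{j+1})$ primitive. Since
$\sum_qq^{j-d}=\zeta(d-j)$, formula \eqref{siegel} shows that each $M$
contributes $Z_j(d)^{-1}\iint\Phi(yM,x)\,dy\,dx$ to both sides of
\eqref{outside}.
\end{proof}

\subsection{Known bounds for the minimal periodic Riesz $s$-energy}

Hardin, Saff, Simanek and Su \cite[Theorem~1 and Corollary~3]{HSSS17} proved
that for $0<s<d$ and every lattice $\Lambda$, as $N\to\infty$,
\begin{equation}\label{asymptotics}
\mathcal E_{s,\Lambda}(N)=I_{s,\Lambda}N^2
+(C_{s,d}+o(1))|\Lambda|^{-s/d}N^{1+s/d},\qquad
C_{s,d}\le\inf_{|\Lambda_0|=1}\zeta_{\Lambda_0}(s),
\end{equation}
where $C_{s,d}$ does not depend on $\Lambda$. For the exact results in special
dimensions, which come from universal optimality \cite{CKMRV22}, see the survey
\cite{Lew22}. In general one has $\E\,\zeta_L(s)=0$, as noted by Sarnak and
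Str\"ombergsson \cite{SS06}, so plain averaging gives only $C_{s,d}<0$.

The processes of \cite{MOC18} have kernels $\sum_ye^{2\pi i\langle x-x',y\rangle}$,
where $y$ runs over the points of $\Lambda^*$ in a dilate of a fixed domain. The
best domain is a ball, and it gives
\begin{equation}\label{MOC}
C_{s,d}\le A_{s,d}=-\int_{\R^d}\frac{|\mathcal F\one_{B_1}(x)|^2}{|x|^s}dx
=-c_{s,d}\int_{\R^d}\frac{\one_{B_1}*\one_{B_1}(x)}{|x|^{d-s}}dx,
\end{equation}
where $\mathcal F$ is the Fourier transform. After the duplication formula, the
value found in \cite{MOC18} reads
\begin{equation}\label{Aclosed}
A_{s,d}=-\frac{d\,(2\pi)^s\kappa^{-s/d}}{2\sqrt\pi}\,
\frac{\Gamma(\frac{d-s}2)\Gamma(\frac{s+1}2)}
{\Gamma(\frac s2+1)\Gamma(\frac{d+s}2+1)}.
\end{equation}

A better bound is implicit in the work of S\"odergren \cite{Sod13}, which is the
closest to ours. For fixed $\delta\in(1/2,1)$ he proved that
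$\kappa^{-\delta}\zeta_L(\delta d)$ converges in law, as $d\to\infty$, to a
stable variable of index $1/\delta$. By \eqref{functional}, a typical lattice
therefore has $|\zeta_L(s)|$ of order $|H_{s,d}(1)|$ when $s=\delta d$ and
$\delta\ne1/2$. The limit variable is unbounded below, so it also follows that
$C_{s,d}/H_{s,d}(1)\to\infty$, with no information on the rate. His results
extend to the endpoints, where they refine \cite[Theorem~3]{SS06}.

The idea of improving a random lattice by a linear map adapted to its short
vectors comes from sphere packing and goes back to Rogers \cite{Rog47}. Klartag
\cite{Kla25} used all the $d(d+1)/2$ parameters of a quadratic form, through a
stochastic evolution, to find a lattice of co-volume one with no nonzero vector
in $B_{cd^2}$. A further factor $\log\log d$ was gained in \cite{AGZ26,GGS26}.
These results concern only the shortest vectors. For $s<d$ the value
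$\zeta_\Lambda(s)$ depends on cancellation between the long vectors and the
uniform background, and the main work below is to show that this cancellation
survives our deformation.

\section{Expected energies}

We write $\|\cdot\|$ for the Hilbert--Schmidt norm of matrices and tensors, and
$\|\cdot\|_{\mathrm{op}}$ for the operator norm. Given $0<\gamma<1/4$, set
\[
k=\lfloor\gamma d\rfloor,\qquad \eps=e^{-\gamma^2d},\qquad \rho=\gamma^3,\qquad
v_0=\gamma^8d^2 .
\]

\begin{definition}
Let $\eta(x)=\min\{\log^+(v_0/V(x)),\,6\log d\}$ and
\[
U=\frac2d\sum_{w\in L'}\eta(w)\Bigl(\hat w\hat w^t-\frac Id\Bigr).
\]
Let $\G$ be the event that $\|U\|\le\rho$, that $V(x)\ge\eps$ for all $x\in L'$,
and that $|y|\ge1$ for all $y\in(L^*)'$. On $\G$, the \emph{relaxed lattice} is
$\widetilde L=(I+U)^{1/2}L$.
\end{definition}

The construction does not involve $s$. By Mahler's criterion $\widetilde L$
stays in a compact set of lattices, so the expectations below are finite. In
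view of \eqref{grid}, our first theorem bounds the expected energy of the
corresponding configurations on the torus.

\begin{theorem}\label{th:expected}
There is an absolute constant $\gamma_0>0$ such that the following holds for
each fixed $0<\gamma\le\gamma_0$. The probability of $\G$ tends to $1$ as
$d\to\infty$, and for $d\ge d_0(\gamma)$ and all $d/2\le s<d$,
\[
\E\bigl[\zeta_{\widetilde L}(s)\bigm|\G\bigr]\le
H_{s,d}\Bigl(\frac{\gamma^8d^2}6\Bigr)\,
\E\bigl[\,|\widetilde L|^{-s/d}\bigm|\G\bigr].
\]
\end{theorem}

\begin{remark}
The last factor is the scaling that appears in \eqref{asymptotics}. The
heuristic behind the theorem is as follows. The term of $U$ coming from a vector
$w\in B_{v_0}$ lengthens $w$, which lowers the energy. The terms are almost
orthogonal, so $\|U\|$ has order $\sqrt{v_0}/d$, and this allows $v_0$ of order
$d^2$. The obstacle is that these short vectors far outnumber the dimension, so
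the long vectors are not independent of $U$. We get around it by expanding the
energy in powers of $U$. The terms of degree above $k$ are negligible. Each of
the other terms involves at most $k$ short vectors at a time, so \eqref{outside}
applies to it.
\end{remark}

In the proofs $c_0=10^{-5}$, and $C$ denotes absolute constants, which do not
depend on $\gamma$. We take $\gamma\le c_0/15$ small in terms of these
constants, and then $d$ large in terms of $\gamma$. All the terms $o(1)$ are
uniform in $s\in[d/2,d)$ and in the lattice.

\subsection{Sublattices spanned by short vectors}

Let $w_1,\dots,w_j\in\B$ be linearly independent. Let $\Gamma$ be a lattice in
their span that contains $\Z w_1+\dots+\Z w_j$ with index $q$. Denote by $b_i$
the distance from $w_i$ to $\spn(w_1,\dots,w_{i-1})$, by $\sigma$ the least
singular value of $w$, and by $\hat w$ the matrix with columns $\hat w_i$. Put
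\[
\Pi=\prod_{b_i<0.95}\frac3{b_i},\qquad
\Xi=\|\hat w\|_{\mathrm{op}}^2+\sum_{i=1}^j(1-|w_i|^2),\qquad
Y=3\cdot2^{400}\,q\,\Pi\,\Xi\,\sigma^{-1}.
\]
Each of $q,\Pi,\Xi,\sigma^{-1}$ is at least $1$. Let $\mathcal A$ be the
condition that $q>1$ or $\sigma<0.9$. For vectors in a ball $B_v$, these objects
are defined after rescaling $B_v$ to $\B$, so their laws under $\mathbf P_j$ do
not depend on $v$.

\begin{lemma}\label{le:count}
Suppose that $1\le j\le d/4$, and let
$\Gamma''=\Gamma\setminus\{0,\pm w_1,\dots,\pm w_j\}$.
\begin{enumerate}
\item[(i)] For $T\subset\{1,\dots,j\}$, the span of $(w_i)_{i\in T}$ contains at
most $Y\cdot\#T$ points of $\Gamma'\cap\B$.
\item[(ii)] There are at most $Y^3$ indices $i$ such that some point of
$\Gamma''\cap\B$ has nonzero $i$-th coordinate in the basis $w$.
\item[(iii)] $\displaystyle\Sigma:=\sum_{x\in\Gamma''}\min(1,|x|^{-d/2})
\le2(2Y)^j\bigl((4/5)^{d/4}+\one_{\mathcal A}\bigr)$.
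\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_j$ be the Gram--Schmidt orthonormalization of $w$, so that
$\langle w_i,e_i\rangle=b_i$. Call $i$ regular if $b_i\ge0.95$, and let
\[
\mathcal Z=\{z\in\Gamma\cap\B:\ |\langle z,e_i\rangle|\le0.9
\text{ for all regular }i\}.
\]
We first bound $\#\mathcal Z$. For regular $i$, let $\psi_i(t)$ be $1$ if
$|t|<0.05$, be $1/2$ if $0.05\le|t|\le0.9$, and be $0$ otherwise. A progression
of step $b_i\ge0.95$ has at most two points in $[-0.9,0.9]$, and if it has two,
both have modulus at least $0.05$. So $\sum_{n\in\Z}\psi_i(t+nb_i)\le1$ for all
$t$. For the other $i$ let $\psi_i=\one_{[-1,1]}$; then this sum is at most
$3/b_i$. Now sum $\prod_i\psi_i(\langle z,e_i\rangle)$ over a coset
$z=z_0+\sum n_iw_i$, first in $n_1$, then in $n_2$, and so on. As
$\langle z,e_i\rangle$ does not depend on $n_1,\dots,n_{i-1}$, the result is at
most $\Pi$. A point of $\mathcal Z$ has $|\langle z,e_i\rangle|\ge0.05$ for at
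most $400$ indices, so it contributes at least $2^{-400}$. Thus
$\#\mathcal Z\le2^{400}q\Pi$.

Let $u\in(\Gamma\cap\B)\setminus\mathcal Z$. After a change of sign,
$\langle u,e_i\rangle>0.9$ for some regular $i$. Then
\[
|u-w_i|\le|u-e_i|+|e_i-w_i|\le\sqrt{0.2}+\sqrt{0.1}<0.9,
\]
so $u-w_i\in\mathcal Z$. We have shown that
\begin{equation}\label{cover}
\Gamma\cap\B\subset\mathcal Z\cup\bigcup_{i=1}^j\pm(w_i+\mathcal Z),
\end{equation}
and so $\#(\Gamma\cap\B)\le3\cdot2^{400}q\Pi j$. Replace $w$ by a subtuple, and
$\Gamma$ by its intersection with the span of that subtuple. The index does not
increase and the distances $b_i$ do not decrease, so $q\Pi$ does not increase.
This proves (i).

Every $z\in\Gamma$ equals $wn/q$ with $n\in\Z^j$, and
\begin{equation}\label{coeff}
|z|\ge\sigma|n|/q .
\end{equation}
Hence a point $z\in\mathcal Z\setminus\{0\}$ has $|z|\ge\sigma/q$ and at most
$q^2/\sigma^2$ nonzero coordinates. If $w_i+z\in\B$, then
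\[
|z|^2\le1-|w_i|^2+2|\langle w_i,z\rangle|
\le1-|w_i|^2+\tfrac12|z|^2+2\langle\hat w_i,\hat z\rangle^2 .
\]
Summing over such $i$, we see that there are at most
$4\Xi/|z|^2\le4\Xi q^2/\sigma^2$ of them. By \eqref{cover}, the number of
indices in (ii) is at most $\#\mathcal Z\cdot5\Xi q^2/\sigma^2\le Y^3$.

By \eqref{coeff}, for $t\ge1$ there are at most $(3tq/\sigma)^j\le(tY)^j$ points
of $\Gamma$ in $t\B$. Summing over dyadic shells, the points with $|x|>5/4$
contribute to $\Sigma$ at most
\[
(2Y)^j\sum_{i\ge0}(2^i\cdot5/4)^{j-d/2}\le2(2Y)^j(4/5)^{d/4}.
\]
The remaining points contribute at most $(2Y)^j$. If $\mathcal A$ fails there
are none, since then $|x|\ge0.9\sqrt2>5/4$ on $\Gamma''$. This proves (iii).
\end{proof}

The variable $Y$ is bounded in a strong sense, even for $j$ proportional to $d$.

\begin{lemma}\label{le:moments}
There is an absolute constant $C_0$ such that, for large $d$, $1\le j\le c_0d$
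and $0\le r\le c_0d$,
\[
\mathbf E_jY^r\le C_0^r,\qquad \mathbf P_j(\mathcal A)\le e^{-c_0d}.
\]
\end{lemma}

\begin{proof}
For the first inequality it is enough, by H\"older's inequality, to bound the
$L^{d/200}$ norms of $q$, $\Pi$, $\Xi$ and $\sigma^{-1}$ by absolute constants.
To begin with,
$\mathbf E_jq^{d/2}=Z_j(d/2)/Z_j(d)\le\zeta(d/4)^d\le2$.

Condition on $w_1,\dots,w_{i-1}$ and put $m=i-1$. The unit ball contains the
product of a ball of radius $0.1$ in their span and a ball of radius
$\sqrt{0.99}$ in its orthogonal complement. So for $t\le0.95$ the conditional
probability that $b_i\le t$ is at most
\[
10^m\bigl(t/\sqrt{0.99}\bigr)^{d-m}\le10^mt^{d/2}\le t^{d/4}.
\]
The conditional expectation of $b_i^{-d/8}\one_{\{b_i<0.95\}}$ is then at most
$2\cdot0.95^{d/8}$. Since $3/b\le b^{-23}$ for $b\le0.95$, we get
$\mathbf E_j\Pi^{d/200}\le(1+2\cdot0.95^{d/8})^j\le2$.

Write $w_i=r_ig_i/|g_i|$, where the $g_i$ are the columns of a $d\times j$
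standard Gaussian matrix and the variables $-d\log r_i$ are independent standard
exponentials. Let $s_+$ and $s_-$ be the largest and least singular values of
the Gaussian matrix, and let $Q=s_+/s_-$. Then
\[
\|\hat w\|_{\mathrm{op}}\le Q,\qquad \sigma^{-1}\le Q\max_ir_i^{-1}.
\]
If $j=1$ then $Q=1$. For $j\ge2$ and $t>0$ we use two standard estimates. Each
of the events $s_+\ge\sqrt d+\sqrt j+t$ and $s_-\le\sqrt d-\sqrt j-t$ has
probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{DS01}. The event
$s_-\le t$ has probability at most $(et\sqrt d/(d-j+1))^{d-j+1}$
\cite[Proposition~A.3]{HMT11}. It follows that $s_+/\sqrt d$ and $\sqrt d/s_-$
are bounded in $L^{d/2}$, so $Q$ is bounded in $L^{d/4}$. Moreover,
\[
\mathbf E_j\max_ir_i^{-d/2}\le2j,\qquad
\mathbf E_j\Bigl(\sum_i(1-r_i^2)\Bigr)^{d/4}
\le\mathbf E_j\prod_ir_i^{-d/2}=2^j,
\]
where we used $t\le e^t$ and $1-r^2\le-2\log r$. This gives the required bounds
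for $\Xi$ and $\sigma^{-1}$.

Finally, $\sigma\ge0.9$ if $Q\le1.05$ and $\min r_i\ge0.95$. Taking
$t=\sqrt d/100$ above, we obtain
$\mathbf P_j(\mathcal A)\le2^{1-d/2}+2e^{-d/20000}+j\,0.95^d\le e^{-c_0d}$.
\end{proof}

We can now bound sums over tuples of arbitrary rank. Sums of length proportional
to $d$ were treated by Kim \cite{Kim20} for sets of volume $O(d)$; here the
volume has order $d^2$.

\begin{lemma}\label{le:tuples}
Let $1\le m\le d/4$ and let $g\ge0$ be a Borel function on $B_v$. Suppose that
$0\le\Phi(L,u)\le\Phi_j(w,L\cap\spn w)$ whenever $u\in(L'\cap B_v)^m$ has rank
$j$ and $w$ is a subtuple of $u$ that is a basis of $\spn u$, where
$\Phi_j\ge0$. Then
\[
\E\sum_{u\in(L'\cap B_v)^m}\Phi(L,u)\prod_{i=1}^mg(u_i)
\le\sum_{j=1}^m\binom mjv^j\,\mathbf E_j\Bigl[\Phi_j\prod_{i=1}^jg(w_i)
\Bigl(Y\sum_{i=1}^jg(w_i)\Bigr)^{m-j}\Bigr].
\]
\end{lemma}

\begin{proof}
Go through the entries of $u$ in order of decreasing $g$, breaking ties by
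position, and keep those that are not in the span of the earlier ones. Let $w$
be the subtuple that is kept, in its original order, and let
$\Gamma=L\cap\spn w$. There are $\binom mj$ choices for its positions. All the
other entries belong to the set $S$ of those $z\in\Gamma'\cap B_v$ that lie in
$\spn\{w_i:g(w_i)\ge g(z)\}$. By Lemma~\ref{le:count}(i),
\[
\sum_{z\in S}g(z)=\int_0^\infty\#\{z\in S:g(z)>t\}\,dt
\le Y\int_0^\infty\#\{i:g(w_i)>t\}\,dt=Y\sum_ig(w_i).
\]
Sum over the other entries and apply \eqref{palm}.
\end{proof}

In particular $\#(L\cap B_v)$ has finite moments of all integer orders up to
$c_0d$. This justifies the uses of \eqref{outside} below.

\subsection{Two estimates for the deformation}

First we show that $U$ is small.

\begin{proposition}\label{pr:small}
For $d$ large, $(\E\|U\|^{2k})^{1/2k}\le C\gamma^4$.
\end{proposition}

\begin{proof}
For $0<v\le v_0$ let $W_v=\sum_{w\in L'\cap B_v}(\hat w\hat w^t-I/d)$. We will
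prove that
\begin{equation}\label{Wv}
\E\|W_v\|^{2k}\le(C(v+k))^k .
\end{equation}
This suffices. Indeed $U=\frac2d\int_0^{6\log d}W_{v_0e^{-t}}\,dt$, so
Minkowski's inequality gives the bound
$Cd^{-1}(\sqrt{v_0}+\sqrt k\log d)\le C\gamma^4$.

Let $G$ be a standard Gaussian vector in the space of traceless symmetric
matrices, independent of $L$, and put $\xi(x)=\langle G\hat x,\hat x\rangle$.
Since $(2k-1)!!\ge k!$,
\[
k!\,\E\|W_v\|^{2k}\le\E_G\,\E\,\langle G,W_v\rangle^{2k}
=\E_G\,\E\sum_{u\in(L'\cap B_v)^{2k}}\prod_{i=1}^{2k}\xi(u_i).
\]
Fix $G$. Call a position $i$ \emph{free} if $u_i$ is not in the span of the
other entries. If $i$ is free, then whether another position is free is
determined by the tuple with $u_i$ deleted. So we can apply \eqref{outside},
with $x=u_i$, to the tuples whose first free position is $i$. They contribute
zero, because $\int_{B_v}\xi=0$.

Suppose now that $u$ has rank $j$ and no free position, and let the subtuple $w$
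be a basis of its span. For each $i\le j$, one of the other $2k-j$ entries has
nonzero $i$-th coordinate. By Lemma~\ref{le:count}(ii), that entry is $\pm w_i$
for all but at most $Y^3$ values of $i$. Therefore $2(j-k)\le Y^3$. We apply
Lemma~\ref{le:tuples} with $g=|\xi|$. With $S=\sum_{i\le j}|\xi(w_i)|$ we have
$\prod|\xi(w_i)|\le(S/j)^j$, and so
\begin{equation}\label{aux}
k!\,\E\|W_v\|^{2k}\le\sum_{j=1}^{2k}\binom{2k}j\Bigl(\frac vj\Bigr)^j
\mathbf E_j\bigl[\one_{\{2(j-k)\le Y^3\}}Y^{2k}\,\E_GS^{2k}\bigr].
\end{equation}

For fixed $w$ and $t\in\R^j$, the variance of $\sum t_i\xi(w_i)$ is at most
$\|\hat w\operatorname{diag}(t)\hat w^t\|^2\le\|\hat w\|_{\mathrm{op}}^2|t|^2
\le Y|t|^2$. Comparing with a chi-squared variable with $j\le2k$ degrees of
freedom,
\[
\E_GS^{2k}\le j^k\,\E_G\Bigl(\sum_i\xi(w_i)^2\Bigr)^k\le(2k)^k(4kY)^k .
\]
Put $\bar v=(v+k)/k\in[1,d^2]$ and $l=\max(j-k,0)\le k$. Then
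$(v/j)^j\le\bar v^j(k/j)^j\le e^k\bar v^kd^{2l}$. If $l\le\sqrt d$, then
$d^{2l}\le e^k$ for large $d$. If $l>\sqrt d$ and $2l\le Y^3$, then $d\le Y^6$,
so $d^{2l}\le Y^{12k}$. By Lemma~\ref{le:moments} with $r=15k$, the right side
of \eqref{aux} is at most $(Ck^2\bar v)^k$. Dividing by $k!\ge(k/e)^k$ gives
\eqref{Wv}.
\end{proof}

The deformation multiplies $|x|^2$ by $1+p(x)$, where
\[
p(x)=\langle U\hat x,\hat x\rangle=\sum_{w\in L'}a(w,x),\qquad
a(w,x)=\frac2d\,\eta(w)\Bigl(\langle\hat w,\hat x\rangle^2-\frac1d\Bigr).
\]
Let $\alpha(x)=2a(x,x)=\frac4d(1-\frac1d)\eta(x)$. When $x\in L'$ this is the
contribution of $\pm x$ to $p(x)$. Note that
$0\le\alpha\le\bar\alpha:=24(\log d)/d$.

The next result says that the remaining part $p-\alpha$ has almost the same
moments at a lattice point as $p$ has at a generic point. For a Poisson process
of pairs $\pm x$ they would be equal, by Mecke's formula
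\cite[Theorem~4.1]{LP17}.

\begin{proposition}\label{pr:mecke}
Let $\gamma$ be small and $d$ large. If $0\le m\le k$ and $h$ is an integrable
Borel function with $|h|\le\min(1,V^{-1/2})$, then
\[
\frac{d^m}{m!}\Bigl|\E\sum_{x\in L'}h(x)(p(x)-\alpha(x))^m
-\E\int h(x)p(x)^mdx\Bigr|\le e^{-c_0d/5}.
\]
\end{proposition}

\begin{proof}
For $x\in L'$, the power $(p(x)-\alpha(x))^m$ is the sum of $\prod_ia(u_i,x)$
over the $u\in(L'\cap B_{v_0})^m$ with no entry equal to $\pm x$. By
\eqref{outside}, the terms with $x\notin\spn u$ give exactly $\E\int hp^m$. This
settles the case $m=0$. For $m\ge1$, the left side of the inequality is at most
\[
\frac{2^m}{m!}\,\E\sum_u\Phi(L,u)\prod_i\eta(u_i),\qquad
\Phi(L,u)=\sum_{\substack{x\in L'\cap\spn u\\ x\ne\pm u_1,\dots,\pm u_m}}
|h(x)|\prod_{i=1}^m\Bigl|\langle\hat u_i,\hat x\rangle^2-\frac1d\Bigr|.
\]
Let the subtuple $w=(w_1,\dots,w_j)$ be a basis of $\spn u$. Every factor in the
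last product is at most $1$, and the $j$ factors coming from $w$ have sum at
most $\|\hat w\|_{\mathrm{op}}^2+1\le Y$. Since $v_0\ge1$, we get
$\Phi(L,u)\le(Y/j)^j\Sigma$, with $\Sigma$ as in Lemma~\ref{le:count}(iii).
Writing $\eta_i=\eta(w_i)$, Lemma~\ref{le:tuples} gives the bound
\[
2^m\sum_{j=1}^m\frac{v_0^j}{j!\,j^j}\,
\mathbf E_j\Bigl[Y^m\,\Sigma\,\frac{(\sum_i\eta_i)^{m-j}}{(m-j)!}
\prod_i\eta_i\Bigr].
\]
From $t^n/n!\le8^ne^{t/8}$ we see that the expression in brackets is at most
$8^mY^m\Sigma\,e^{\sum\eta_i/4}$. The $\eta_i$ are bounded by the independent
standard exponentials $\log(v_0/V(w_i))$, so
$\mathbf E_je^{\sum\eta_i/2}\le2^j$. By Lemma~\ref{le:count}(iii),
Lemma~\ref{le:moments} and H\"older's inequality,
\[
(\mathbf E_jY^{2m}\Sigma^2)^{1/2}\le2^{m+1}(\mathbf E_jY^{8m})^{1/4}
\bigl((4/5)^{d/4}+\mathbf P_j(\mathcal A)^{1/4}\bigr)\le C^me^{-c_0d/4}.
\]
Finally $\sum_jv_0^j/(j!)^2\le e^{2\sqrt{v_0}}$. By the Cauchy--Schwarz
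inequality the total is at most $C^{\gamma d}e^{2\gamma^4d}e^{-c_0d/4}$, and
this is at most $e^{-c_0d/5}$ for small $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:expected}}

Put $\delta=s/d\in[1/2,1)$ and $\G_0=\{\|U\|\le\rho\}$. By
Proposition~\ref{pr:small}, $\G_0$ fails with probability at most
$(C\gamma)^{2k}$. By \eqref{outside} with $m=0$, applied to $L$ and to $L^*$,
\begin{equation}\label{bad}
\mathbb P(\G_0\setminus\G)\le\eps+\kappa\le2\eps .
\end{equation}
Thus $\mathbb P(\G)\to1$. We will use polar coordinates in the form
$dx=dV\,d\mu(\hat x)$, where $\mu$ is the uniform probability measure on the
sphere, and the bound
$\int_\eps^{v_0}V^{-\delta}dV\le\log(1/\eps)+v_0\le d^2$.

\medskip\noindent\emph{Step 1. Reduction to a convergent sum.}
Let $\tau=d^{-2}$ and, for $|y|<1$,
\[
F(x,y)=\frac{\kappa^{-\delta}\pi^{s/2}}{\Gamma(\frac s2)}
\int_\tau^\infty e^{-\pi t|x|^2(1+y)}t^{\frac s2-1}dt .
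\]
The constant in front is $\Gamma(1+\frac d2)^\delta/\Gamma(\frac s2)\le d^{s/2}$.
Hence
\begin{equation}\label{Fclose}
0\le V(x)^{-\delta}(1+y)^{-s/2}-F(x,y)\le d^{-s/2}.
\end{equation}
On $\G$ we have $|\widetilde L|\ge2^{-d}$, and the nonzero vectors of
$\widetilde L^*=(I+U)^{-1/2}L^*$ have length at least $1/2$. So $\widetilde L^*$
has at most $(4r+1)^d$ points in $r\B$, and for $t\le\tau$
\[
\sum_{y\in(\widetilde L^*)'}e^{-\pi|y|^2/t}
\le\sum_{i\ge1}(2i+3)^de^{-\pi i^2/(4t)}\le e^{-1/(2t)}.
\]
The last term of \eqref{split} for $\widetilde L$ is therefore at most
$2^dd^{2d}e^{-d^2/2}$. The third term is negative, and the second is minus the
integral over $\R^d$ of the summand of the first, divided by the co-volume. We
conclude that on $\G$
\[
\kappa^{-\delta}\zeta_{\widetilde L}(s)
\le\sum_{x\in L'}F(x,p(x))-\int F(x,p(x))dx+o(1).
\]
On $\G_0$ define
\[
D=\sum_{x\in L,\ V(x)\ge\eps}F(x,p(x))-\int_{V\ge\eps}F(x,p(x)+\alpha(x))dx .
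\]
Since $\alpha$ vanishes outside $B_{v_0}$, on $\G$ we have
\begin{equation}\label{reduction}
\kappa^{-\delta}\zeta_{\widetilde L}(s)\le D
+\int_{\eps\le V\le v_0}F(x,p+\alpha)dx-\int_{V\le v_0}F(x,p)dx+o(1).
\end{equation}

\medskip\noindent\emph{Step 2. We show that $\E[\one_{\G_0}D]=o(1)$.}
Expand $F(x,y)=\sum_{n\ge0}f_n(x)y^n$. Then
\[
(-1)^nf_n(x)=\frac{V(x)^{-\delta}}{n!\,\Gamma(\frac s2)}
\int_{\pi\tau|x|^2}^\infty r^{\frac s2+n-1}e^{-r}dr .
\]
Let $\beta_n=\Gamma(\frac d2+n)/(n!\,\Gamma(\frac d2))$. We have
$\beta_n\le d^n/n!$ for $n\le k$, and
\[
\sum_n\beta_nt^n=(1-t)^{-d/2}\le e^{dt},\qquad0\le t\le1/2 .
\]
By Markov's inequality for the gamma distribution,
\[
|f_n(x)|\le\beta_nV(x)^{-\delta}\min\bigl(1,\,d^2(d+n)|x|^{-2}\bigr).
\]
Since $1\le2\delta\le2$, and $V(x)\ge1$ implies $|x|\ge1$, we get for
$0<\nu\le1$
\[
\int_{V\ge\nu}f_n^2\le\beta_n^2\Bigl(\frac1\nu
+d\int_1^\infty\min\Bigl(1,\frac{d^2(d+n)}{r^2}\Bigr)\frac{dr}r\Bigr)
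\le\frac{4^nd^2\beta_n^2}\nu .
\]
Consider the random tensors
\[
T_n(\nu)=\sum_{x\in L,\ V(x)\ge\nu}f_n(x)\hat x^{\otimes2n}
-\int_{V\ge\nu}f_n(x)\hat x^{\otimes2n}dx .
\]
Applying \eqref{variance} to each coordinate and using
$\|\hat x^{\otimes2n}\|=1$, we obtain
\begin{equation}\label{tensor}
(\E\|T_n(\nu)\|^2)^{1/2}\le Cd\,2^n\beta_n\nu^{-1/2}.
\end{equation}

For every $L$ define
\[
D_n=\sum_{x\in L,\ V(x)\ge\eps}f_n\,p^n-\int_{V\ge\eps}f_n\,(p+\alpha)^n,
\qquad X=\|U\|+\bar\alpha .
\]
On $\G_0$ we have $|p|+\alpha\le X\le2\rho$. There $D=\sum_nD_n$, because
$\sum_n|f_n(x)|(2\rho)^n=F(x,-2\rho)$ is summable and integrable on
$\{V\ge\eps\}$. Therefore
\begin{equation}\label{three}
\one_{\G_0}D=\sum_{n\le k}D_n-\one_{\G_0^c}\sum_{n\le k}D_n
+\one_{\G_0}\sum_{n>k}D_n .
\end{equation}

Let $n\le k$. In the sum defining $D_n$ expand $p^n=((p-\alpha)+\alpha)^n$, and
in the integral expand $(p+\alpha)^n$. On $\{V\ge\eps\}$ we have
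$|f_n|\le\beta_n\eps^{-1}\min(1,V^{-1/2})$. So Proposition~\ref{pr:mecke},
applied to multiples of $f_n\alpha^{n-m}\one_{\{V\ge\eps\}}$, gives
\[
|\E D_n|\le\frac{d^n}{n!\,\eps}\sum_{m=0}^n\binom nm\bar\alpha^{n-m}
\frac{m!}{d^m}e^{-c_0d/5}
\le\frac{e^{d\bar\alpha}}\eps e^{-c_0d/5}=d^{24}e^{(\gamma^2-c_0/5)d}.
\]
Hence the first sum in \eqref{three} has expectation $o(1)$.

For the other two sums, note that
$p(x)^n=\langle U^{\otimes n},\hat x^{\otimes2n}\rangle$, and that
$(p+\alpha)^n-p^n$ is supported in $B_{v_0}$ and bounded by $2X^n$. Thus
\[
|D_n|\le X^n\bigl(\|T_n(\eps)\|+2d^2\beta_n\bigr).
\]
In the second sum $n\le k$ and $X>\rho$, and in the third $n>k$ and $X\le2\rho$.
In both cases $X^n\le(2\rho)^n(X/\rho)^k$. By Proposition~\ref{pr:small},
$\E(X/\rho)^{2k}\le(C\gamma)^{2k}$. By \eqref{tensor} and the Cauchy--Schwarz
inequality, these two sums together have $L^1$ norm at most
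\[
Cd^2\eps^{-1/2}(C\gamma)^k\sum_n\beta_n(4\rho)^n
\le Cd^2e^{(\gamma^2/2+4\gamma^3)d}(C\gamma)^k .
\]
This is $o(1)$ once $C\gamma\le1/e$.

\medskip\noindent\emph{Step 3. We show that $\E[D\mid\G]\le o(1)$.}
The function $F$ is positive and decreases in $y$. So $D$ can only decrease if
we drop the lattice points with $V<1$ and replace $\alpha$ by $0$. Hence on
$\G_0$
\[
D\ge-\sum_n\rho^n\|T_n(1)\|-e^{\rho d}\log(1/\eps).
\]
By \eqref{tensor}, the right side has $L^2$ norm at most $Cde^{2\rho d}$. With
\eqref{bad} this gives
\[
\E[\one_\G D]\le\E[\one_{\G_0}D]+Cd\,e^{(2\gamma^3-\gamma^2/2)d}=o(1).
\]

\medskip\noindent\emph{Step 4. The main term.}
We work on $\G$. Let $\phi=\int(1+p)^{-s/2}d\mu$. As $\tr U=0$, Jensen's
inequality gives $\phi\ge1$. For large $d$,
\[
1+p+\alpha\ge(1+p)(1+3\eta/d)\ge(1+p)e^{2\eta/d},
\]
and on $B_{v_0}$ we have $e^{-\delta\eta}\le(V/v_0)^\delta+d^{-3}$. By
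\eqref{Fclose},
\begin{align*}
\int_{\eps\le V\le v_0}F(x,p+\alpha)dx
&\le\phi\int_\eps^{v_0}V^{-\delta}e^{-\delta\eta}dV
\le\phi\,(v_0^{1-\delta}+d^{-1}),\\
\int_{V\le v_0}F(x,p)dx&\ge\phi\,\frac{v_0^{1-\delta}}{1-\delta}-v_0d^{-s/2}.
\end{align*}
Insert this in \eqref{reduction} and use Step 3 and $\phi\ge1$. We get
\begin{equation}\label{almost}
\kappa^{-\delta}\,\E[\zeta_{\widetilde L}(s)\mid\G]
\le-\Bigl(\frac{\delta\,v_0^{1-\delta}}{1-\delta}-o(1)\Bigr)\E[\phi\mid\G]
\le-\frac{(v_0/5)^{1-\delta}}{1-\delta}\,\E[\phi\mid\G].
\end{equation}
For the second inequality we used that $\delta\ge4^{\delta-1}$ on $[1/2,1]$, and
that $\int_{v_0/5}^{v_0/4}V^{-\delta}dV\ge\log(5/4)$, which absorbs the term
$o(1)$.

It remains to compare $\phi$ with the co-volume. The matrix
$M=|\widetilde L|^{-1/d}(I+U)^{1/2}$ has determinant one, so
$\int_\B|Mx|^{-s}dx=\int_{M\B}|x|^{-s}dx$. Writing both integrals in polar
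coordinates and then using Jensen's inequality,
\[
|\widetilde L|^\delta\phi=\int|M\theta|^{-s}d\mu(\theta)
=\int|M^{-1}\theta|^{s-d}d\mu(\theta)
\ge\Bigl(\frac{\tr M^{-2}}d\Bigr)^{-\frac{d-s}2}.
\]
Now $|\widetilde L|\le1$ because $\tr U=0$, and $(1+t)^{-1}\le1-t+2t^2$ for
$|t|\le1/2$. Hence $\tr M^{-2}\le d+2\rho^2$, and
\[
\phi\ge e^{-(1-\delta)\rho^2}|\widetilde L|^{-\delta}
\ge(5/6)^{1-\delta}|\widetilde L|^{-\delta}.
\]
Together with \eqref{almost} and \eqref{hole}, this proves the theorem. \qed

\subsection{A new upper bound for the minimal energy}

Averaging and duality now give a bound in the whole range of $s$. By
\eqref{asymptotics} it applies to every flat torus of the given dimension.

\begin{theorem}\label{th:bound}
There are absolute constants $c>0$ and $d_0$ such that, for all $d\ge d_0$ and
all $0<s<d$,
\[
C_{s,d}\le\inf_{|\Lambda|=1}\zeta_\Lambda(s)\le H_{s,d}(cd^2)
=(cd^2)^{\min(s,d-s)/d}\,H_{s,d}(1).
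\]
\end{theorem}

\begin{proof}
Take $\gamma=\gamma_0$ and $c=\gamma_0^8/6$. If $s\ge d/2$, then by
Theorem~\ref{th:expected} some relaxed lattice satisfies
$\zeta_{\widetilde L}(s)\le H_{s,d}(cd^2)|\widetilde L|^{-s/d}$. The lattice
$\Lambda_s=|\widetilde L|^{-1/d}\widetilde L$ has co-volume one and
$\zeta_{\Lambda_s}(s)\le H_{s,d}(cd^2)$. If $s<d/2$, take
$\Lambda_s=\Lambda_{d-s}^*$ and use \eqref{functional}.
\end{proof}

We compare this with the determinantal bound \eqref{MOC}.

\begin{proposition}\label{pr:compare}
For all $d\ge1$ and $0<s<d$ we have $H_{s,d}(1)<A_{s,d}<0$. If $s=\delta d$ with
$\delta\in(0,1)$ fixed, and $\delta_*=\min(\delta,1-\delta)$, then
\[
\lim_{d\to\infty}\frac2d\log\frac{H_{s,d}(1)}{A_{s,d}}
=(1+\delta)\log(1+\delta)-\delta\log4-\delta_*\log\delta_*>0 .
\]
\end{proposition}

\begin{proof}
The functions $|\mathcal F\one_{B_1}|^2$ and $\one_{B_1}*\one_{B_1}$ are
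continuous, take values in $[0,1]$ and have integral $1$. So both integrals in
\eqref{MOC} increase strictly when these functions are replaced by
$\one_{B_1}$. This is the first claim. The limit follows from \eqref{hole},
\eqref{Aclosed} and Stirling's formula. As a function of $\delta$, it is concave
on $[0,1/2]$ and on $[1/2,1]$, vanishes at $0$ and $1$, and equals
$\frac12\log\frac{27}{16}$ at $1/2$. So it is positive.
\end{proof}

Theorem~\ref{th:bound} loses no constant factor as $s\to0$, so it also applies
to the logarithmic energy. The corresponding constant satisfies
$C_{\log,d}\le2\zeta_\Lambda'(0)$ whenever $|\Lambda|=1$
\cite[Corollary~3]{HSSS17}. The number $2\log2\pi+2\zeta_\Lambda'(0)$ is the
height of the torus $\R^d/\Lambda^*$ \cite{SS06}. We denote Euler's constant by
$\gamma_E$.

\begin{corollary}\label{co:height}
For every large $d$ there is a lattice $\Lambda\subset\R^d$ of co-volume one
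such that
\[
C_{\log,d}\le2\zeta_\Lambda'(0)\le1-\gamma_E-\log\pi-\frac{5\log d}d+\frac Cd .
\]
\end{corollary}

\begin{proof}
For fixed $d$, the lattices $\Lambda_s$ in the proof of Theorem~\ref{th:bound}
lie in a compact set. Let $\Lambda$ be a limit point as $s\to0$. The Epstein
zeta function depends continuously on the lattice, uniformly for complex $s$
near $0$ \cite[Lemma~10]{HSSS17}. For $s<d/2$,
\[
H_{s,d}(v)=-\frac{\pi^s\,\Gamma(\frac{d-s}2)}
{\Gamma(\frac d2)\Gamma(1+\frac s2)}\Bigl(\frac v\kappa\Bigr)^{s/d},
\]
which equals $-1$ at $s=0$. Passing to the limit in
$(\zeta_{\Lambda_s}(s)+1)/s\le(H_{s,d}(cd^2)+1)/s$, we get
\[
2\zeta_\Lambda'(0)\le-2\log\pi-\gamma_E+\frac{\Gamma'(d/2)}{\Gamma(d/2)}
-\frac2d\log\frac{cd^2}\kappa .
\]
Stirling's formula finishes the proof.
\end{proof}

\begin{remark}
At $s=d/2$ our bound exceeds $A_{s,d}$ in absolute value by the factor
$(27/16)^{d/4+o(d)}$. For fixed $s$, the constant $A_{s,d}$ tends to zero like
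$d^{-s/2}$, whereas
\[
H_{s,d}(cd^2)\longrightarrow-\frac{(\pi/e)^{s/2}}{\Gamma(1+\frac s2)},
\qquad d\to\infty .
\]
Away from $s=d/2$, the passage from $A_{s,d}$ to $H_{s,d}(1)$ can already be
deduced from \cite{Sod13}. What is new is the volume $cd^2$, uniformly in
$0<s<d$. For instance, a typical lattice has the coefficient $1$ in place of $5$
in Corollary~\ref{co:height} \cite[Theorem~1.4]{Sod13}.

Our constants $c$ and $d_0$ are poor, so the result gives nothing in small
dimensions. The lattice in Theorem~\ref{th:bound} is found by averaging and may
depend on $s$. We do not know whether the bound has the right order. The lower
bound $C_{s,d}\ge-2\pi^{s/2}d/(\Gamma(\frac s2)s(d-s))$, from the proof of
\cite[Lemma~12]{HSSS17}, differs from it by a factor tending to $e^{s/2}$ when
$s$ is fixed, and by an exponential factor when $s/d$ is fixed.
\end{remark}

\end{document}
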